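# On the generic validity of the Fréchet difference formula in Grothendieck Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amahroq, Penot and Syam showed that the Fréchet subdifferential of $g-h$ is the star-difference of those of $g$ and $h$ at any point where both functions are approximately starshaped and $\partial^Fh$ is gap-continuous. We prove that, for lower semicontinuous $g,h$ on a Grothendieck Banach lattice, gap-continuity can be dropped outside a meagre set depending on $g$ and $h$. This covers $L_\infty[0,1]$, where gap-continuity itself may fail on a residual set. Among Banach lattices and separable spaces, we characterize those in which the failure of the formula is never residual in a nonempty open set. We also give a corrected formula, valid at a prescribed point of any Banach space when $h$ agrees there to first order with a continuous convex function. It contains the theorem of Amahroq, Penot and Syam.

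**Mathematics Subject Classifications (2020):** 49J52, 46B42, 46G05, 90C26

**Keywords:** approximately starshaped function, Banach lattice, blunt minimizer, d.c. function, Fréchet subdifferential, gap-continuity, Grothendieck space, star-difference.

## 1 Introduction.

Optimality conditions for a difference $f=g-h$ of convex functions on a Banach space $E$ rest on rules expressing a subdifferential of $f$ through those of $g$ and $h$. For global minimization, such results are due to Hiriart-Urruty [9] and to Martínez-Legaz and Seeger [10]. For local questions, the natural candidate is

$$\partial^Ff(\bar x)=\partial^Fg(\bar x)\boxminus\partial^Fh(\bar x),\qquad C\boxminus C':=\{x^*:x^*+C'\subset C\}.\tag{1.1}$$

The inclusion $\subset$ always holds, with equality if $h$ is Fréchet differentiable at $\bar x$ (see [2, 12]). Amahroq, Penot and Syam [2, Theorem 3.1] proved (1.1) when $g,h$ are approximately starshaped at $\bar x$ and $\partial^Fh$ is *gap-continuous* at $\bar x$, that is,

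$$\inf\{\|u-\bar u\|:u\in\partial^Fh(x),\ \bar u\in\partial^Fh(\bar x)\}\to0\quad\text{as }x\to\bar x.$$

Penot [15] later obtained a formula for the directional subdifferential from a weak form of approximate monotonicity. Boţ and Nechita [4] treated the Dini–Hadamard subdifferential under a directional form of gap-continuity.

In infinite dimensions, gap-continuity cannot be dropped at every point. Indeed, there is always a continuous convex $h$ which is Gâteaux but not Fréchet differentiable at some point [3], and (1.1) fails there for $g=0$. One can still ask whether it can be dropped at most points. In Asplund spaces it can, essentially by generic Fréchet differentiability [13, 18]. In $L_\infty[0,1]$ no argument based on $h$ alone can work: for $h=\operatorname{ess\,sup}$ and each $\bar x$ in a residual set, some continuous convex $g$ violates (1.1) at $\bar x$ (Example 4.1).

Our main result, Theorem 4.1, says that the answer is nevertheless positive in every Banach lattice with the Grothendieck property. For each pair of lower semicontinuous functions, (1.1) holds, outside a meagre set, at every point where both are approximately starshaped. Moreover, at those points either both sides are empty or $f$ is approximately convex.

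Theorem 4.2 concerns a space $E$ which is a Banach lattice or is separable. It states that the failure set is never residual in a nonempty open set if, and only if, all weak\* compact, weak\* metrizable subsets of $E^*$ are norm separable.

These theorems say nothing about a prescribed point. For that purpose we give in Theorem 5.1 a more elementary corrected formula. It holds in any Banach space when $h$ agrees to first order with a continuous convex function, and it contains [2, Theorem 3.1].

The proof of Theorem 4.1 cancels the common part, in the lattice $E^*$, of suitably paired subgradients of $g$ and $h$. We show that, generically, what is left of the subgradient of $h$ is weak\* continuous wherever the star-difference is nonempty. Two classical ideas enter. The polar direction of a vector measure of almost maximal variation is almost fixed, as in Reshetnyak's continuity theorem [16]. Weak continuity of a minimal multimap yields generic norm continuity, as in the work of Christensen [5] and Veselý [17].

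## 2 Preliminaries.

Let $E\neq\{0\}$ be a real Banach space, with closed unit ball $B$, dual ball $B^*$ and open balls $B(x,r)$. It is a *Grothendieck space* if weak\* convergent sequences in $E^*$ converge weakly. The Banach lattices $L_\infty[0,1]$, $\ell_\infty$ and $\ell_\infty/c_0$ have this property [8], and none of them is Asplund.

Let $\varphi:E\to\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$ be finite at $x$. For $\varepsilon,\lambda\ge0$, put

$$\partial^F_\varepsilon\varphi(x)=\Big\{x^*:\liminf_{v\to0}\frac{\varphi(x+v)-\varphi(x)-\langle x^*,v\rangle}{\|v\|}\ge-\varepsilon\Big\},$$

$$\partial_\lambda\varphi(x)=\{x^*:\langle x^*,v\rangle\le\varphi(x+v)-\varphi(x)+\lambda\ \ \forall v\in E\}.$$

The index $0$ is omitted. We write $\varphi'(x;v)$ for the one-sided directional derivative and $\partial^C$ for the Clarke subdifferential of a locally Lipschitz function.

**Definition 2.1** Consider the inequality

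$$\varphi((1-t)x+ty)\le(1-t)\varphi(x)+t\varphi(y)+\varepsilon t(1-t)\|x-y\|\qquad\forall t\in(0,1).\tag{2.1}$$

The function $\varphi$ is *$\varepsilon$-convex* on a ball $V$ if it is finite on $V$ and (2.1) holds for all $x,y\in V$. It is *approximately convex* at $\bar x$ if, for each $\varepsilon>0$, it is $\varepsilon$-convex on a ball around $\bar x$. It is *approximately starshaped* at $\bar x$ if it is finite at $\bar x$ and, for each $\varepsilon>0$, (2.1) holds for $x=\bar x$ and all $y$ near $\bar x$.

**Lemma 2.1** *Let $\varphi:E\to\mathbb R_\infty$ be lower semicontinuous (l.s.c.). For all $\bar x$ outside a meagre set, if $\varphi$ is approximately starshaped at $\bar x$, then it is Lipschitz near $\bar x$ and approximately convex at $\bar x$.*

**Proof.** Let $S_{j,n}$ be the set of $x\in\operatorname{dom}\varphi$ for which (2.1) holds with $\varepsilon=1/j$ and all $y\in B(x,1/n)$. Discard the boundaries of the sets $\operatorname{cl}S_{j,n}$ and the discontinuity points of $\varphi:E\to(-\infty,+\infty]$. The discarded set is meagre.

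Let $\varphi$ be approximately starshaped at a remaining point $\bar x$, and fix $j$. There are $n,M$ and $r>0$ with $6r<1/n$ such that $V:=B(\bar x,3r)\subset\operatorname{cl}S_{j,n}$ and $|\varphi|\le M$ on $V$. For distinct $x,y\in B(\bar x,r)$, put $t=\|x-y\|/(2r)$ and $x'=y+(x-y)/t\in V$. Apply (2.1) to $y$ and to points of $S_{j,n}$ tending to $x'$. Lower semicontinuity gives

$$\varphi(x)\le\varphi(y)+t(2M+2r/j).$$

Thus $\varphi$ is Lipschitz on $B(\bar x,r)$. By density of $S_{j,n}$, it is $(1/j)$-convex there. □

The next facts are known (see [14]).

**Lemma 2.2** *(a) Let $\varphi$ be Lipschitz and $\varepsilon$-convex on an open ball $V$, let $y\in V$ and $y^*\in\partial^C\varphi(y)$. Then*

$$\langle y^*,y'-y\rangle\le\varphi(y')-\varphi(y)+\varepsilon\|y'-y\|\qquad\forall y'\in V.\tag{2.2}$$

*If $t\mapsto\varphi(y+tv)$ is differentiable at $0$, its derivative differs from $\langle y^*,v\rangle$ by at most $\varepsilon\|v\|$.*

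*(b) If $\varphi$ is Lipschitz near $x$ and approximately convex at $x$, then $\partial^F\varphi(x)=\partial^C\varphi(x)$, and $\varphi'(x;\cdot)$ exists and is the support function of this set.*

**Proof.** Put $v=y'-y$. For $x$ near $y$ and $t\in(0,1)$, (2.1) gives

$$t^{-1}(\varphi(x+tv)-\varphi(x))\le\varphi(x+v)-\varphi(x)+\varepsilon\|v\|.$$

Taking the upper limit as $x\to y$ and $t\downarrow0$ yields (2.2). The other assertions follow by using (2.2) with $y'=y\pm tv$, together with the general inclusion $\partial^F\varphi\subset\partial^C\varphi$. □

Until the end of Section 4, $g,h:E\to\mathbb R_\infty$ are l.s.c., $f=g-h$ with $\infty-\infty=\infty$, and

$$D(x):=\partial^Fg(x)\boxminus\partial^Fh(x).$$

Where $g,h$ are finite we have $\partial^Ff(x)\subset D(x)$ [2, Proposition 3.1], so (1.1) holds if $D(x)$ is empty.

Let $A$ be the set of points near which $g,h$ are Lipschitz and at which both are approximately convex. Comparing support functions, Lemma 2.2(b) gives

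$$D(x)=\{x^*:\langle x^*,v\rangle\le f'(x;v)\ \ \forall v\in E\}\qquad(x\in A).\tag{2.3}$$

Applying the same lemma to $f$, we get

$$D(x)=\partial^Ff(x)=\partial^Cf(x)\quad\text{if }x\in A\text{ and }f\text{ is approximately convex at }x.\tag{2.4}$$

Let $\Omega$ be the open set of points of $\operatorname{int}\operatorname{cl}A$ near which $g,h$ are Lipschitz. Then $A\setminus\Omega$ is nowhere dense and $A\cap\Omega$ is dense in $\Omega$. Hence:

**(P1)** For each $\varepsilon>0$, every nonempty open subset of $\Omega$ contains an open ball on which $g,h$ are Lipschitz and $\varepsilon$-convex.

On $\Omega$, the multimap $\partial^Cg\times\partial^Ch$ is locally bounded and weak\* upper semicontinuous, with nonempty weak\* compact values [6]. Fix a minimal multimap $\Phi\subset\partial^Cg\times\partial^Ch$ with these properties. We use the standard consequence of minimality [7, Chapter 3]:

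**(P2)** If $V\subset\Omega$ is open and $\Phi(V)$ meets a weak\* open set $G$, then $\Phi(V')\subset G$ for some nonempty open $V'\subset V$.

Finally, put $Z(y):=\{w-u:(w,u)\in\Phi(y)\}$.

## 3 Local splitting of a difference in a Banach lattice.

In this section $E$ is a Banach lattice with no complemented subspace isomorphic to $\ell_1$. In such a lattice, every norm bounded disjoint sequence is weakly null [11, Sections 2.3 and 2.4]. Our first lemma uses the standard disjointification device of [1, Chapter 4].

**Lemma 3.1** *For every $\eta>0$ and every nonempty open $V_0\subset\Omega$, there are a nonempty open $V\subset V_0$ and $a\in E_+$ such that*

$$\langle|w|+|u|,(|v|-a)^+\rangle\le\eta\qquad\forall(w,u)\in\Phi(V),\ \forall v\in B.\tag{3.1}$$

**Proof.** Suppose not, and shrink $V_0$ so that $\Phi(V_0)$ is bounded. For $b\ge0$, the function $w\mapsto\langle|w|,b\rangle=\sup_{|v|\le b}\langle w,v\rangle$ is weak\* l.s.c. By (P2), we can therefore choose inductively $v_n\in B\cap E_+$ and nonempty open sets $V_n\subset V_{n-1}$ such that

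$$\langle|w|+|u|,b_n\rangle>\eta\quad\text{on }\Phi(V_n),\qquad b_n:=\Big(v_n-4^n\sum_{i<n}v_i\Big)^+.$$

Pick $(w_n,u_n)\in\Phi(V_n)$ and a weak\* cluster point $m\ge0$ of $(|w_n|+|u_n|)$. Then $\langle m,b_n\rangle\ge\eta$ for all $n$.

Put $s=\sum_i2^{-i}v_i$ and $d_n=(b_n-2^{-n}s)^+$. For $k<n$ we have

$$d_n\le(v_n-4^nv_k)^+,\qquad d_k\le(v_k-4^{-n}v_n)^+.$$

So $(d_n)$ is bounded and disjoint. But $\langle m,d_n\rangle\ge\eta-2^{-n}\langle m,s\rangle$, so it is not weakly null, a contradiction. □

Let $a\in E_+\setminus\{0\}$. By Kakutani's theorem, the ideal generated by $a$ can be identified with a lattice $C(K_a)$, where $K_a$ is compact and $a$ corresponds to $1$. Elements of $E^*$ restrict to Radon measures on $K_a$. This restriction preserves the lattice operations, because $C(K_a)$ is an ideal of $E$.

Put $Q:=\{v\in B:|v|\le a\}$. This symmetric set is stable under multiplication by any $\rho\in C(K_a)$ with $0\le\rho\le1$. For $v\in B$, the truncation $\hat v:=(v\wedge a)\vee(-a)$ satisfies

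$$\hat v\in Q,\qquad|v-\hat v|=(|v|-a)^+,\qquad\|v-\hat v\|\le1.$$

For $p,q$ in a vector lattice, set

$$\psi(p,q):=(p^+\wedge q^+)-(p^-\wedge q^-)-q.$$

For real numbers this reads

$$\psi(p,q)=\begin{cases}0&\text{if }pq\ge0,\ |p|\ge|q|,\\ p-q&\text{if }pq\ge0,\ |p|\le|q|,\\ -q&\text{if }pq\le0.\end{cases}$$

Thus $\psi$ is positively homogeneous and $\sqrt2$-Lipschitz on the Euclidean plane. The inequality $|\psi(p,q)|\le|q|$ holds in $\mathbb R$, hence in every vector lattice.

**Definition 3.1** Let $\eta>0$. Let $V\subset\Omega$ be an open ball on which $g,h$ are Lipschitz and $\eta$-convex, let $a\in E_+\setminus\{0\}$ satisfy (3.1), and let $\theta\in C(K_a)$ with $0\le\theta\le1$. The triple $(V,a,\theta)$ is an *$\eta$-splitting* if

$$|\langle\psi(w,u),v\rangle-\langle z,\theta v\rangle|\le\eta,\tag{3.2}$$

$$f(y+t(1-\theta)v)-f(y)\ge t\langle z,(1-\theta)v\rangle-\eta t,\tag{3.3}$$

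$$f(y+t\theta v)-f(y)\le t\langle z,\theta v\rangle+\eta t\tag{3.4}$$

whenever $y\in V$, $(w,u)\in\Phi(y)$, $z=w-u$, $v\in Q$, $t>0$ and $y+tB\subset V$.

So $f$ is almost convex in the directions $(1-\theta)v$ and almost concave in the directions $\theta v$. By (3.2), the concave part of $z$ is described by $\psi(w,u)$, which does not depend on the splitting.

**Proposition 3.1** *For every $\eta>0$, every nonempty open subset of $\Omega$ contains the ball of an $\eta$-splitting.*

**Proof.** *Step 1: fixing the polar direction.* Lemma 3.1 gives a nonempty open subset $V_1$ of the given set and an element $a$ satisfying (3.1) on $V_1$. We may assume that $a\ne0$ and that $\Phi(V_1)$ is bounded. Put $K=K_a$.

Write the restriction of $(w,u)\in\Phi(V_1)$ to $C(K)$ in polar form $\xi m$, where $m$ is a positive measure and $\xi:K\to\mathbb R^2$ has Euclidean length $1$. The mass $m(K)$ is the supremum of $\int e\cdot\xi\,dm$ over continuous $e:K\to\mathbb R^2$ with $|e|\le1$. Let $M<\infty$ be the supremum of these masses over $\Phi(V_1)$.

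Choose $\gamma>0$ with $\gamma M<\eta/7$. Cover the closed unit disc by open discs of radius $\gamma$ whose centres $c_j=(p_j,q_j)$, $1\le j\le N$, satisfy $p_jq_j(p_j-q_j)\ne0$. Let $(\chi_j)$ be a subordinate continuous partition of unity on the unit disc. Choose $\delta>0$ with

$$\gamma M+N\big(2\gamma\delta+\sqrt{2\delta M}\big)\le\eta/7.$$

Take $(w_0,u_0)\in\Phi(V_1)$, with polar form $\xi_0m_0$, and $e$ as above such that $\int e\cdot\xi_0\,dm_0>M-\delta$. Put

$$\rho_j=\chi_j\circ e,\qquad\ell_j(w,u)=\int\rho_j\,e\cdot\xi\,dm.$$

Each $\ell_j$ is evaluation at an element of $E\times E$, so it is weak\* continuous. By (P2), there is a nonempty open $V_2\subset V_1$ such that, on $\Phi(V_2)$,

$$\sum_j\ell_j>M-\delta\qquad\text{and}\qquad\ell_j<\ell_j(w_0,u_0)+\delta\quad\text{for all }j.$$

For $(w,u)\in\Phi(V_2)$ it follows that $\int(1-e\cdot\xi)\,dm<\delta$. Hence $\int\rho_j\,dm\le\ell_j(w_0,u_0)+2\delta$. Since $|\xi-e|^2\le2(1-e\cdot\xi)$, we also get $\int|\xi-e|\,dm\le\sqrt{2\delta M}$. Therefore

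$$\int\rho_j|\xi-c_j|\,dm\le\beta_j:=\gamma(\ell_j(w_0,u_0)+2\delta)+\sqrt{2\delta M},\qquad\sum_j\beta_j\le\eta/7.\tag{3.5}$$

The numbers $\beta_j$ do not depend on $(w,u)\in\Phi(V_2)$.

*Step 2: the multiplier.* Put

$$\theta_j=\frac{\psi(c_j)}{p_j-q_j}\in[0,1],\qquad\theta=\sum_j\theta_j\rho_j.$$

The function $r_j(p,q)=\theta_j(p-q)-\psi(p,q)$ is $3$-Lipschitz and vanishes at $c_j$. For $v\in Q$ we have $|v|\le1$ on $K$, and

$$\langle z,\theta v\rangle-\langle\psi(w,u),v\rangle=\sum_j\int\rho_j\,v\,r_j(\xi)\,dm.$$

So (3.5) gives (3.2) on $V_2$.

*Step 3: summation by parts.* If all $\theta_j$ equal $1$, (3.3) is trivial. Otherwise, number the indices so that $\theta_j<1$ exactly for $j\le n$, and so that the numbers $\alpha_j:=1-q_j/p_j$, $j\le n$, are nonincreasing. Put $\alpha_{n+1}=0$. The formula for $\psi$ shows that

$$\alpha_j>0\quad\text{and}\quad(1-\theta_j)\alpha_j\le1\qquad(j\le n).$$

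Hence the linear form $(p,q)\mapsto(1-\theta_j)((1-\alpha_j)p-q)$, which vanishes at $c_j$, has coefficients whose absolute values sum to at most $3$.

Given $v\in Q$, put $v_j=(1-\theta_j)\rho_jv$. Then $\|v_j\|\le1-\theta_j$ and $\sum_{j\le n}v_j=(1-\theta)v$. By (3.5),

$$|\langle(1-\alpha_j)w-u,v_j\rangle|\le3\beta_j\qquad\forall(w,u)\in\Phi(V_2).\tag{3.6}$$

Take $\varepsilon\in(0,\eta]$ with $(3N+\alpha_1)\varepsilon\le\eta/7$. By (P1), there is an open ball $V\subset V_2$ on which $g,h$ are Lipschitz and $\varepsilon$-convex. Let $y+tB\subset V$ and put $y_0=y$, $y_j=y+t(v_1+\dots+v_j)$. All these points belong to $y+tB$.

By Lemma 2.2(a) and (3.6), the Lipschitz function $s\mapsto(f-\alpha_jg)(y_{j-1}+sv_j)$ has derivative at least $-3(\beta_j+\varepsilon)$ almost everywhere on $[0,t]$. Integrating and summing, we obtain

$$f(y_n)-f(y)\ge\sum_{j\le n}\alpha_j\big(g(y_j)-g(y_{j-1})\big)-3t\Big(\sum_j\beta_j+N\varepsilon\Big).$$

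Now let $(w,u)\in\Phi(y)$ and $z=w-u$. Summation by parts, (2.2) and (3.6) give

$$\begin{aligned}\sum_{j\le n}\alpha_j\big(g(y_j)-g(y_{j-1})\big)&=\sum_{j\le n}(\alpha_j-\alpha_{j+1})\big(g(y_j)-g(y)\big)\\&\ge t\sum_{j\le n}\alpha_j\langle w,v_j\rangle-\alpha_1\varepsilon t\\&\ge t\langle z,(1-\theta)v\rangle-3t\sum_j\beta_j-\alpha_1\varepsilon t.\end{aligned}$$

The total error is at most $t(6\eta/7+(3N+\alpha_1)\varepsilon)\le\eta t$. This proves (3.3).

Finally, $\psi(q_j,p_j)/(q_j-p_j)=1-\theta_j$. Exchanging $g$ and $h$ therefore replaces $f$ by $-f$ and $\theta$ by $1-\theta$. The same argument gives (3.4), provided $\varepsilon$ is also chosen below the corresponding bound. □

## 4 The Fréchet subdifferential of a difference at generic points.

Let $H_k$ be the open set of points around which $f$ is $(1/k)$-convex on some ball. Then $H:=\bigcap_kH_k$ is the set of points where $f$ is approximately convex.

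When $E$ is as in Section 3, let $W$ be the set of $x\in A\cap\Omega$ such that $D(x)\ne\emptyset$ and, for every $\eta>0$, $x$ lies in the ball of some $\eta$-splitting. It suffices to consider $\eta=1/n$. Thus Lemma 2.1 and Proposition 3.1 give:

**(P3)** Outside a meagre set, every point $x$ at which $g,h$ are approximately starshaped and $D(x)\neq\emptyset$ belongs to $W$.

In the next two lemmas, $E$ is as in Section 3.

**Lemma 4.1** *For $x\in W$, the map $\psi$ takes a single value $\nu(x)$ on $\Phi(x)$. If $y_i\to x$ and $(w_i,u_i)\in\Phi(y_i)$, then $\psi(w_i,u_i)\to\nu(x)$ weak\*.*

**Proof.** Fix $x^*\in D(x)$, $(w,u)\in\Phi(x)$, $v\in B$ and an $\eta$-splitting $(V,a,\theta)$ with $x\in V$. By (2.3) and (3.4), applied to $\pm\hat v$,

$$|\langle z-x^*,\theta\hat v\rangle|\le\eta\qquad\forall z\in Z(x).$$

Upper semicontinuity of $\Phi$ then gives

$$\limsup_i|\langle(w_i-u_i)-(w-u),\theta\hat v\rangle|\le2\eta.$$

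We use (3.2) for $\hat v$. For $v-\hat v$ we use (3.1) and the inequality $|\psi(w,u)|\le|u|$. This yields

$$\limsup_i|\langle\psi(w_i,u_i)-\psi(w,u),v\rangle|\le6\eta.$$

Since $\eta$ and $v$ are arbitrary, $\psi(w_i,u_i)\to\psi(w,u)$ weak\*. Taking constant sequences shows that $\psi$ is constant on $\Phi(x)$. □

To a splitting we attach the weak\* l.s.c. seminorm

$$\pi(x^*):=\sup_{v\in Q}\langle x^*,\theta v\rangle\le\|x^*\|.$$

**Lemma 4.2** *Let $(V,a,\theta)$ be an $\eta$-splitting with $\eta=1/(28k)$. For every nonempty open $V'\subset V\setminus H_k$, there are $z,z'\in Z(V')$ with $\pi(z-z')>8\eta$.*

**Proof.** Suppose not, and take $B(x,5r)\subset V'$. Let $y,\,y+tv\in B(x,r)$ with $\|v\|=1$ and $t>0$. Put $y'=y+t\hat v$ and pick $z\in Z(y)$, $z'\in Z(y')$. The balls $y+tB$ and $y'+tB$ lie in $V'$.

Apply (3.3) at $y$ to $\hat v$, and (3.4) at $y'$ to $-\hat v$. Both inequalities involve the value of $f$ at $y+t(1-\theta)\hat v$. Subtracting them gives

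$$f(y')-f(y)\ge t\langle z,(1-\theta)\hat v\rangle+t\langle z',\theta\hat v\rangle-2\eta t\ge t\langle z,\hat v\rangle-10\eta t.$$

By (3.1), $|\langle z'',v-\hat v\rangle|\le\eta$ for all $z''\in Z(V)$. Integrating along $[y',y+tv]$ with Lemma 2.2(a), we get $|f(y+tv)-f(y')|\le3\eta t$. Consequently

$$f(y+tv)-f(y)\ge t\langle z,v\rangle-14\eta t.$$

Apply this inequality at a point of a segment in $B(x,r)$, towards each of the two endpoints, and take the corresponding convex combination. It follows that $f$ is $28\eta$-convex on $B(x,r)$. Thus $x\in H_k$, a contradiction. □

**Theorem 4.1** *Let $E$ be a Banach lattice with the Grothendieck property, or an Asplund space. Let $g,h:E\to\mathbb R_\infty$ be l.s.c. and let $f=g-h$. There is a meagre set $\mathcal M\subset E$ such that*

$$\partial^Ff(\bar x)=\partial^Fg(\bar x)\boxminus\partial^Fh(\bar x)$$

*at every $\bar x\notin\mathcal M$ where $g$ and $h$ are approximately starshaped. If this set is nonempty at such a point, then $f$ is Lipschitz near $\bar x$ and approximately convex at $\bar x$, and the set equals $\partial^Cf(\bar x)$.*

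**Proof.** We begin with the Asplund case, which is essentially known (compare [18]). Every nonempty bounded subset of $E^*\times E^*$ then has nonempty relatively weak\* open subsets of arbitrarily small diameter [13]. By (P2), for each $n$, the union of the open sets $V$ with $\operatorname{diam}\Phi(V)\le1/n$ is dense in $\Omega$. At a point of $A$ lying in all these unions, (2.2) shows that $g$ and $h$ are strictly Fréchet differentiable. So $f$ is approximately convex there, and Lemma 2.1 and (2.4) finish this case.

Now let $E$ be a Grothendieck Banach lattice. The Grothendieck property passes to quotients and $\ell_1$ lacks it, so Section 3 applies. By (P3) and (2.4), it suffices to show that each $W\setminus H_k$ is meagre.

Put $\eta=1/(28k)$. The balls of $\eta$-splittings cover $W$, a locally meagre set is meagre (Banach's category theorem), and the boundary of $H_k$ is nowhere dense. It is therefore enough to fix an $\eta$-splitting $(V,a,\theta)$ and to prove that $W\cap V'$ is meagre, where $V':=V\setminus\operatorname{cl}H_k$.

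For $c\in E^*$, put

$$F_c=\{y\in V':\pi(z-c)\le4\eta\text{ for some }z\in Z(y)\}.$$

The set $\{(w,u):\pi(w-u-c)\le4\eta\}$ is weak\* closed, so $F_c$ is closed in $V'$. If $F_c$ contained a nonempty open set $V''$, then (P2) would force $\pi(z-c)\le4\eta$ for all $z\in Z(V'')$, contrary to Lemma 4.2. Hence $F_c$ is nowhere dense.

For each $n$, let $\mathcal U_n$ be a locally finite open cover of $V'$ by nonempty subsets of diameter at most $1/n$. For each member $O$ of these covers, pick $(w_O,u_O)\in\Phi(O)$ and put $z_O=w_O-u_O$. For $\sigma=(O_1,\dots,O_n)\in\mathcal U_1\times\dots\times\mathcal U_n$, choose a finite $\eta$-net $C_\sigma$, for the norm, of the convex hull of $z_{O_1},\dots,z_{O_n}$. Set

$$N_\sigma=O_1\cap\dots\cap O_n\cap\bigcup_{c\in C_\sigma}F_c.$$

For fixed $n$, these nowhere dense sets form a locally finite family in $V'$. Thus the union of all the $N_\sigma$ is meagre. We show that it contains $W\cap V'$.

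Let $x\in W\cap V'$, and choose $O_i\in\mathcal U_i$ containing $x$ for each $i$. By Lemma 4.1, $\psi(w_{O_i},u_{O_i})\to\nu(x)$ weak\*. Since $E$ is a Grothendieck space, the convergence is weak. Mazur's theorem gives convex coefficients $\lambda_1,\dots,\lambda_n$ with

$$\Big\|\sum_i\lambda_i\psi(w_{O_i},u_{O_i})-\nu(x)\Big\|\le\eta.$$

By (3.2), $\pi(\sum_i\lambda_iz_{O_i}-z)\le3\eta$ for $z\in Z(x)$. Hence $x\in N_\sigma$ for $\sigma=(O_1,\dots,O_n)$. □

The following example shows that the lattice case cannot be derived from gap-continuity, or from any other condition on $h$ alone.

**Example 4.1** Let $E=L_\infty[0,1]$ and $h(x)=\operatorname{ess\,sup}x$. The set of $x$ for which $\{x=h(x)\}$ has measure at least $1/n$ is closed. It has empty interior: one leaves it by adding $\varepsilon1_S$ to $x$, where $S\subset\{x=h(x)\}$ has measure in $(0,1/n)$. So $\{\bar x=h(\bar x)\}$ is a null set for all $\bar x$ in a residual set.

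Fix such an $\bar x$, put $s=h(\bar x)$, and define the continuous convex function $g(x)=s+h'(\bar x;x-\bar x)$. Then $\partial g(\bar x)=\partial h(\bar x)$, so $0\in D(\bar x)$.

For each $\delta>0$ there is $\delta'\in(0,\delta)$ such that $S=\{s-\delta<\bar x<s-\delta'\}$ has positive measure. We have $h'(\bar x;1_S)=0$ and $h(\bar x+2\delta1_S)\ge s+\delta$. Hence $f(\bar x+2\delta1_S)-f(\bar x)\le-\delta$, and so $0\notin\partial^Ff(\bar x)$.

Thus $\partial h$ fails to be gap-continuous on a residual set, and $\mathcal M$ must depend on $g$. Nevertheless, for each fixed continuous convex $g$, formula (1.1) holds on a residual set.

We now turn to arbitrary Banach lattices. Denote by $X(g,h)$ the set of points where $g,h$ are approximately starshaped and (1.1) fails.

**Theorem 4.2** *Let $E$ be a Banach lattice or a separable Banach space. The following assertions are equivalent:*

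*i) every weak\* compact, weak\* metrizable subset of $E^*$ is norm separable;*

*ii) for all l.s.c. $g,h:E\to\mathbb R_\infty$, the set $X(g,h)$ is residual in no nonempty open set;*

*iii) for every continuous sublinear $h$, the set $X(0,h)$ is not residual in $E$.*

*If $E$ is separable, they are also equivalent to the meagreness of all the sets $X(g,h)$ in ii).*

**Proof.** i) ⇒ ii). If $E$ is separable, i) applied to $B^*$ shows that $E^*$ is separable. Then $E$ is Asplund and all the sets $X(g,h)$ are meagre by Theorem 4.1.

Let $E$ be a Banach lattice. It has no quotient isomorphic to $\ell_1$, since the adjoint of the quotient map would carry the ball of $\ell_\infty$ onto a set violating i). So Section 3 applies.

Suppose that $X(g,h)$ is residual in a nonempty open set $U$. By (P3) and (2.4), so is $W\setminus H$. Hence $U\cap\Omega$ is dense in $U$ and, by Baire's theorem, some $H_k$ is not dense in $U$. Take an $\eta$-splitting $(V,a,\theta)$ with $\eta=1/(28k)$ and $V\subset U\setminus H_k$. Choose dense open subsets $T_n$ of $V$, $n\ge0$, whose intersection lies in $W$.

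We construct open balls $V_s$, indexed by finite binary words, starting from $V_\emptyset=V$. Let $s$ have length $n$. Lemma 4.2 gives $v_s\in Q$ and $z,z'\in Z(V_s)$ with $\langle z-z',\theta v_s\rangle>8\eta$. By (P2), there are open balls $V_{s0},V_{s1}$ of radius at most $2^{-n}$, with closures in $V_s\cap T_n$, such that

$$\langle z_0-z_1,\theta v_s\rangle>8\eta\qquad\forall z_0\in Z(V_{s0}),\ \forall z_1\in Z(V_{s1}).$$

Each $\sigma\in\{0,1\}^{\mathbb N}$ determines a point $x_\sigma\in W$, which depends continuously on $\sigma$. By Lemma 4.1, the map $\sigma\mapsto\nu(x_\sigma)$ is weak\* continuous. By (3.2),

$$\|\nu(x_\sigma)-\nu(x_\tau)\|>6\eta\qquad(\sigma\ne\tau).$$

The range of this map is thus weak\* homeomorphic to the Cantor set and is not norm separable. This contradicts i).

The implication ii) ⇒ iii) is clear.

iii) ⇒ i). We use a support function, as in [13]. Suppose that $L\subset E^*$ violates i). For some $c>0$, it contains an uncountable set whose points are at mutual distance at least $c$. After removing countably many points, this set has no weak\* isolated point. Let $L_0$ be its weak\* closure. Every nonempty relatively weak\* open subset of $L_0$ contains two points at distance at least $c$. Put

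$$h(x)=\max_{\mu\in L_0}\langle\mu,x\rangle.$$

Given $x\in E$ and $t>0$, choose $\mu,\mu'\in L_0$ whose values at $x$ exceed $h(x)-tc/8$, and a unit vector $v$ with $\langle\mu-\mu',v\rangle>c/2$. Then

$$h(x+tv)+h(x-tv)-2h(x)\ge tc/4.$$

Hence $\partial^F(-h)(x)=\emptyset$ for every $x$.

Since $L_0$ is compact and metrizable, some sequence $(v_n)$ in $E$ separates its points. By convexity, each set $\{x:h'(x;v_n)+h'(x;-v_n)=0\}$ is a dense $G_\delta$. At a point $x$ of their intersection, all subgradients of $h$ agree on each $v_n$. So the maximum defining $h(x)$ is attained at a single $\mu\in L_0$, and compactness gives $h'(x;\cdot)=\mu$. For $g=0$ we then have $D(x)=\{-\mu\}$. Thus $X(0,h)$ is residual. □

**Remark.** We do not settle whether i) makes every $X(g,h)$ meagre in an arbitrary Banach lattice, nor whether Theorem 4.1 holds in all Grothendieck spaces.

## 5 Approximate Fréchet subdifferentials at a prescribed point.

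Here $E$ is any Banach space. At an exceptional point, (1.1) has to be corrected, and we do so by localizing the method of [9, 10]. For $g$ finite at $\bar x$ and $\eta,\lambda>0$, put

$$\partial_{\eta,\lambda}g(\bar x)=\{y^*:\langle y^*,v\rangle\le g(\bar x+v)-g(\bar x)+\eta\|v\|+\lambda\ \text{ whenever }\|v\|^2\le\lambda\}.$$

**Theorem 5.1** *Let $g,h:E\to\mathbb R_\infty$ be finite at $\bar x$ and let $f=g-h$. Suppose that $h(\bar x+v)=h(\bar x)+\kappa(v)+o(\|v\|)$, where $\kappa:E\to\mathbb R$ is continuous and convex, with $\kappa(0)=0$. Then, for all $\varepsilon\ge0$,*

$$\partial^F_\varepsilon f(\bar x)=\bigcap_{\eta>\varepsilon}\ \bigcup_{\delta>0}\ \bigcap_{0<\lambda<\delta}\big(\partial_{\eta,\lambda}g(\bar x)\boxminus\partial_\lambda\kappa(0)\big).\tag{5.1}$$

*If $g$ is convex, $\partial_{\eta,\lambda}g(\bar x)$ may be replaced by $\partial_\lambda g(\bar x)+\eta B^*$.*

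**Proof.** Assume that $\bar x=0$ and $g(0)=h(0)=0$. Then $x^*\in\partial^F_\varepsilon f(0)$ means that, for each $\eta>\varepsilon$,

$$\langle x^*,v\rangle+\kappa(v)\le g(v)+\eta\|v\|\quad\text{for all }v\text{ near }0.$$

Every $u\in\partial_\lambda\kappa(0)$ satisfies $\langle u,v\rangle\le\kappa(v)+\lambda$. This gives the inclusion $\subset$.

Conversely, let $x^*$ belong to the right-hand side. Fix $\eta>\varepsilon$ and a corresponding $\delta$. For small $v\ne0$, take $u\in\partial\kappa(v)$ and put

$$\lambda=\langle u,v\rangle-\kappa(v)+\|v\|^2.$$

Then $\lambda\ge\|v\|^2$ and $u\in\partial_\lambda\kappa(0)$. Also $\lambda<\delta$ for $v$ small enough, because $\kappa$ is Lipschitz near $0$. So $x^*+u\in\partial_{\eta,\lambda}g(0)$, whence

$$\langle x^*,v\rangle+\kappa(v)\le g(v)+\eta\|v\|+\|v\|^2.$$

As $\eta>\varepsilon$ is arbitrary, $x^*\in\partial^F_\varepsilon f(0)$.

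Now let $g$ be convex. Let $j$ equal $\eta\|\cdot\|$ on $\sqrt\lambda B$ and $+\infty$ elsewhere. Then $\partial_{\eta,\lambda}g(0)=\partial_\lambda(g+j)(0)$ and $\partial_\lambda j(0)=(\eta+\sqrt\lambda)B^*$. Since $j$ is continuous at $0$, the sum rule $\partial_\lambda(g+j)(0)\subset\partial_\lambda g(0)+\partial_\lambda j(0)$ applies [19, Section 2.8]. Therefore

$$\partial_\lambda g(0)+\eta B^*\subset\partial_{\eta,\lambda}g(0)\subset\partial_\lambda g(0)+(\eta+\sqrt\lambda)B^*,$$

which proves the last assertion. □

**Remark.** Theorem 5.1 contains [2, Theorem 3.1]. Under the hypotheses of that theorem, let $\kappa$ be the support function of the nonempty convex set $C=\partial^Fh(\bar x)$. By [2, Lemma 2.1(a)] and the uniform boundedness principle, $C$ is weak\* closed and bounded. The same lemma and gap-continuity give $h(\bar x+v)=h(\bar x)+\kappa(v)+o(\|v\|)$. Now $\partial_\lambda\kappa(0)=C$ for all $\lambda$, while $\partial^Fg(\bar x)\subset\partial_{\eta,\lambda}g(\bar x)$ for small $\lambda$, again by that lemma. So (5.1) yields the nontrivial inclusion in (1.1).

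## 6 Application to optimality conditions.

Following [2], call $\bar x$ a *local $\varepsilon$-blunt minimizer* of a function $\varphi$, finite at $\bar x$, if $\varphi(x)\ge\varphi(\bar x)-\varepsilon\|x-\bar x\|$ for all $x$ near $\bar x$. This holds for every $\varepsilon>0$ exactly when $0\in\partial^F\varphi(\bar x)$. We obtain two versions of the criterion of [2, Theorem 6.1] which do not require gap-continuity.

**Corollary 6.1** *(a) Let $E,g,h,\mathcal M$ be as in Theorem 4.1, and let $g,h$ be approximately starshaped at $\bar x\notin\mathcal M$. For every $x^*\in E^*$, the point $\bar x$ is a local $\varepsilon$-blunt minimizer of $g-h-x^*$ for all $\varepsilon>0$ if, and only if,*

$$x^*+\partial^Fh(\bar x)\subset\partial^Fg(\bar x).$$

*(b) Let $E$ be any Banach space, let $g$ be convex and finite at $\bar x$, and let $h:E\to\mathbb R$ be continuous and convex. Then $\bar x$ is a local $\varepsilon$-blunt minimizer of $g-h$ for all $\varepsilon>0$ if, and only if, for each $\eta>0$,*

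$$\partial_\lambda h(\bar x)\subset\partial_\lambda g(\bar x)+\eta B^*\quad\text{for all sufficiently small }\lambda>0.$$

**Proof.** Assertion (a) follows from Theorem 4.1. For (b), apply Theorem 5.1 with $\varepsilon=0$ and $\kappa=h(\bar x+\cdot)-h(\bar x)$. □
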